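# Certified Pixel-Level Schedules: The Peak Memory of Two-Dimensional Convolutional Networks up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

When one layer sets the peak memory of a convolutional network, further savings require cutting tensors into pieces, and the scheduling problem then grows with the image. We solve this problem up to an additive constant.

Fix a two-dimensional network of local layers, with arbitrary kernels, strides and skip connections, and a recomputation cap for each layer. Assume that its pixel graph is connected, that each input pixel is read once in an order the scheduler chooses, and that output pixels may leave memory immediately. We prove that the least peak on a $W\times H$ image is $\min\{\tau_{\mathrm v}W,\tau_{\mathrm h}H\}$, up to a constant that depends only on the network. The coefficients come from four linear programs on the layer graph. A primal solution gives a schedule that runs in a static arena, and the dual solutions certify it against every pixel-level schedule. A matching bound was previously known for chains of dense stride-one convolutions without recomputation.

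Up to the additive constant, a cap of two is as good as unlimited recomputation. On sufficiently tall images, whenever recomputation lowers the coefficient, the least extra work with $m$ bytes of slack is $\Theta(WH/m)$, for $m$ between a large constant and a small multiple of $W$. Finally, the trap bounds of Fomin, Koryabkin and Sheludko stay bounded on these graphs while the optimum grows, which answers their open question in the negative.

## 1 Introduction

Fomin, Koryabkin and Sheludko [1] certified that the microcontroller models they examined cannot be improved by reordering or recomputing whole tensors. In each model, one operator's inputs and output already fill the peak. They proposed tile-level schedules with recomputation caps, a latency budget and a certificate of optimality as the next step.

Their own results make this look difficult. Scheduling with caps is strongly NP-hard at treewidth two, and the treewidth of a pixel graph grows with the image. Practical systems therefore optimize within a chosen family, such as line buffers [2, 3], fused layers [4] or overlapping patches [5]. Optimality within a family leaves open whether an irregular order, or a different choice of what to recompute, would do better.

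We show that the regularity of convolution removes the difficulty. Throughout, the network is fixed, two-dimensional and local, and its pixel graph is connected. Inputs are read once, in any order, and outputs are streamed out.

**The optimum is a linear program.** We give each layer three offsets, for the first computation, last computation and last deletion of its pixels. Optimizing these together with the slope of a straight front gives the least peak over *all* schedules, with an error independent of the image size (Theorem 1). Saha et al. [6] proved a matching bound for chains of dense stride-one convolutions without recomputation, where the buffers can be counted layer by layer. Skip connections and recomputation couple the layers, so that storage in one can replace storage in another.

**The certificate does not grow with the image.** It consists of four circulations on a graph with three nodes per layer. The trap bounds of [1] cannot play this role. On an $N\times N$ image they are $O(1)$, while the one-shot optimum is $\Theta(N)$ (Proposition 2).

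**One recomputation is enough.** The program depends on the caps only through the set of layers with cap one. Raising the other caps from two to infinity therefore saves only a constant. With $m=\sqrt N$ extra bytes, the recomputed fraction of the work falls to $O(N^{-1/2})$. On tall images we determine the trade-off between slack and extra work up to a constant factor (Theorem 4).

## 2 Background and Model

**Networks.** A network has a finite set $U$ of layers and a finite set $E$ of dependencies $(u,v,d)$, where $u,v\in U$ and $d\in\mathbb Z^2$. The directed graph formed by the pairs $(u,v)$ is acyclic. Its sources are the *input layers* and its sinks are the *output layers*.

A *cell* is a point $p\in\mathbb Z^2$ and a *pixel* is a pair $(v,p)$. The dependency $(u,v,d)$ makes $(u,p)$ an operand of $(v,p+d)$ for every $p$. This defines the infinite pixel graph $G_\infty$. Each pixel of layer $v$ has a positive integer size $w_v$, a price $c_v>0$ and a cap $k_v\in\{1,2,\dots,\infty\}$. The graph $G_{W,H}$ is induced by the cells of a rectangle with $W$ columns and $H$ rows, which corresponds to zero padding.

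Strides and upsampling fit this description. If all cumulative strides divide $s$, let a cell be an $s\times s$ block of input positions, and make each position of a feature map within the block its own layer. Channels may also be separate layers.

**Schedules.** We use the capped model of [1, 7]. A schedule starts and ends with empty memory. Each step either deletes a resident pixel, or computes a nonresident pixel whose operands in $G_{W,H}$ are all resident. Computing an input pixel means reading it. Every output pixel must be computed, and a pixel of layer $v$ may be computed at most $k_v$ times.

The *peak* is the largest total size of the resident pixels. The *extra work* is the total price of all computations other than first ones. A schedule runs in a *static arena* of size $B$ if every pixel can be given a contiguous address range in $[0,B)$, fixed while it is resident, with no overlaps.

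**Assumptions.** Unless stated otherwise, we assume:

- **(A1)** Every input layer has cap one.
- **(A2)** $G_\infty$ is connected as an undirected graph.

At stride one, (A2) holds if the layer graph is connected and contains one undilated $3\times3$ kernel. It excludes, for example, a lone dilated convolution, which splits into independent subimages. Constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on the network.

## 3 Realizing the Optimum with Bands

Consider a straight front with normal $\nu$ that moves across the image. We assign the pixel $(v,p)$ three nominal times,
$$\alpha_v+\nu\cdot p,\qquad \beta_v+\nu\cdot p,\qquad \gamma_v+\nu\cdot p,$$
for its first computation, last computation and last deletion. Storage is charged only between the last two.

**Definition (Lifetime program).** For a direction $n\in\{\pm e_1,\pm e_2\}$, let $\tau_n$ be the minimum of
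$$\sum_{v\in U}w_v(\gamma_v-\beta_v)$$
over $\alpha,\beta,\gamma\in\mathbb R^U$ and $\nu\in\mathbb R^2$ with $\nu\cdot n=1$, subject to
$$\alpha_v\le\beta_v\le\gamma_v\quad(v\in U),\qquad \beta_v\le\alpha_v\quad(k_v=1),\tag{1}$$
$$\alpha_u-\nu\cdot d\le\alpha_v,\qquad \beta_v+\nu\cdot d\le\gamma_u\qquad((u,v,d)\in E).\tag{2}$$
Put
$$\tau_{\mathrm v}=\min\{\tau_{e_2},\tau_{-e_2}\},\qquad \tau_{\mathrm h}=\min\{\tau_{e_1},\tau_{-e_1}\},\qquad M=\min\{\tau_{\mathrm v}W,\tau_{\mathrm h}H\}.$$

The program is feasible: let $\alpha=\beta$ increase quickly along a topological order, and take $\gamma$ large. Its objective is nonnegative, so the minimum exists.

**Theorem 1 (Optimal pixel-level memory).** *For every network satisfying (A1) and (A2) there is a constant $C$ such that the following hold for all $W,H\ge1$.*

*(a) Every schedule has peak at least $M-C$.*

*(b) Some schedule computes no pixel more than twice and runs in a static arena of size $M+C$.*

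*(c) If $C\le m\le\min\{W,H\}$, some schedule computes no pixel more than twice, runs in a static arena of size $M+m$, and has extra work at most $C\,WH/m$.*

*The coefficients $\tau_n$, and the slope and offsets that define these schedules, are computable in time polynomial in the description of $(U,E,w)$.*

The schedules cut the image into bands parallel to the front and sweep each band lengthwise. Between two bands they keep exactly the pixels for which the program pays. A pixel whose first and last nominal computations fall in different bands is computed in both. Appendix A proves (b) and (c).

If $E$ is invariant under $(d_1,d_2)\mapsto(-d_1,d_2)$, averaging a solution with its mirror image shows that a horizontal front attains $\tau_{\mathrm v}$. With all caps one, bands of height one then give the usual row-by-row line buffers. Without symmetry the slope can matter a great deal. For a single kernel with displacements $(0,0),(1,0),(0,1),(k,k)$ and unit sizes, a horizontal front costs $kW$ and a diagonal one costs $2W$, up to additive constants.

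Appendix E extends Theorem 1 to inputs that may be read again and to sums accumulated in any order.

## 4 Certifying That No Schedule Does Better

Every inequality in (1) and (2) has the form $t'+\nu\cdot d\le t$, where $t$ and $t'$ are offsets. The *event graph* has one node per offset and two kinds of arcs:

- an *order arc* $t\to t'$ with displacement $d$ for each such inequality;
- a *storage arc* $\beta_v\to\gamma_v$ with displacement zero for each layer.

A *circulation* is a nonnegative flow $f$ on these arcs that is conserved at every node and is at most $w_v$ on the storage arc of $v$. Its *drift* is $\sum_a f_ad_a$, where $d_a$ is the displacement of arc $a$. Linear programming duality gives
$$\tau_n=\max\{\tau:\text{some circulation has drift }\tau n\}.\tag{3}$$
Indeed, the multipliers of (1) and (2) are the flows on the order arcs. Eliminating the offsets gives conservation, with flow exactly $w_v$ on each storage arc. Eliminating the free coordinate of $\nu$ makes the drift parallel to $n$. Allowing less than $w_v$ changes nothing, because flow can be added around the cycle $\beta_v\to\gamma_v\to\beta_v$.

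The certificate is one optimal circulation for each direction. A verifier checks conservation, capacities and drift.

Duality alone compares only straight periodic fronts. An arbitrary schedule may have many ragged fronts, and its layers may advance in different places. In Appendix B we stop the schedule when a row or column is first almost complete, and send the circulations from that line into the untouched regions. The flow leaks wherever two neighbouring regions fail to join up. The main step shows that each leak is paid for by resident pixels that the flow has not counted. This keeps the total error constant.

The cut-based certificates of [1] behave differently. That paper asks whether the ratio between the one-shot optimum and the larger of its two trap bounds, $\mathcal F$ and $\mathcal R$, is bounded.

**Proposition 2.** *For every network satisfying (A2), with all caps one, the graph $G_{N,N}$ has optimum $\Theta(N)$ and $\max(\mathcal F,\mathcal R)=O(1)$. For one $3\times3$ convolution with unit sizes, the optimum is $2N\pm O(1)$ and $\max(\mathcal F,\mathcal R)\le25$.*

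## 5 Selective Recomputation and Its Price

For chains the program has a closed form.

**Corollary 3.** *Consider layers $0,\dots,T$ with $k_0=1$, in which layer $i$ reads the full centered $(2r_i+1)\times(2r_i+1)$ window of layer $i-1$, and some $r_i$ is positive. Let $j(i)$ be the last layer before $i$ with cap one. The least peak is*
$$\min\{W,H\}\cdot\sum_{i=1}^T2r_i\min_{j(i)\le j<i}w_j\ \pm\ O(1).$$

Each halo is thus stored at the narrowest layer from which it may be recomputed. Take a three-byte input followed by eight $3\times3$ layers of 64 bytes per pixel. The coefficient is $902$ without recomputation. It is $48$ with cap two on the hidden layers, and still $48$ with no limit on them.

The next theorem shows that the extra work in Theorem 1(c) is necessary. Let $\tau'_{\mathrm v}\ge\tau_{\mathrm v}$ be the coefficient obtained by setting all caps to one.

**Theorem 4 (Necessary recomputation).** *Assume (A1), (A2) and $\tau_{\mathrm v}<\tau'_{\mathrm v}$. There is a constant $C$ such that, whenever $H\ge CW$ and $C\le m\le W/C$, the least extra work of a schedule with peak at most $M+m$ is $\Theta(WH/m)$.*

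If instead $\tau_{\mathrm v}=\tau'_{\mathrm v}$, Theorem 1 gives peak $M+O(1)$ on sufficiently tall images with no extra work. Comparing the two coefficients therefore decides whether recomputation can save more than a constant on such images.

## 6 Related Work

**Line buffers and retiming.** Darkroom [2] and ImaGen [3] minimize line buffers by integer programming for a fixed raster order. With all caps one and a fixed slope, our program is of the same kind, and goes back to register minimization by retiming [8]. Darte, Khachiyan and Robert [9] showed that linear schedules of uniform recurrences are nearly optimal in parallel time. Theorem 1 is a counterpart for memory in acyclic two-dimensional networks.

**Recomputation.** Combining overlapping tiles with sliding windows is standard [4, 5, 10], and minimum cuts are used to choose which tensors to save [11]. Our band schedules use these ideas. What we add is a choice of slope and stored pixels that meets a lower bound for all schedules and all caps.

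**Lower bounds.** The closest result is that of Saha et al. [6, Appendix D], who count necessary activations column by column. Corollary 3 with all caps one recovers their leading term, with the input layer also counted. Stopping at the first complete row or column is the classical argument for the pathwidth of a grid. Hupp and Jacob [12] obtain sharp I/O constants for one two-dimensional star stencil, in the tradition of Hong and Kung [13]. The rate in Theorem 4 has the same form, but its denominator is the slack above the optimum instead of the whole memory. In-place convolution [14] concerns inputs and outputs that are stored in full, which is a different regime.

**Periodic cuts.** Chambolle and Kreutz [15] express the surface tension of a periodic lattice cut energy by a finite cell problem and its dual. Our program and (3) are an instance of that pattern. Bounding cuts by divergence-free fields and choosing good slices by averaging are standard in that area. The continuum limit determines the cost of an interface to leading order. Here we bound the maximum over an entire schedule, with constant error, and encode recomputation in the cut.

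## 7 Limitations

The constant $C$ depends on the depth, sizes and receptive field of the network, and we have not optimized it. The results are informative when the image is large relative to it, and we report no measurements.

The scheduler chooses the order of the input pixels. A sensor that imposes raster order remains subject to our lower bound, but may be unable to attain it. Global operations inside the network, such as attention or squeeze-and-excitation, are outside the model, as are algebraic rewritings beyond those of Appendix E. The proof is specific to two dimensions. Theorem 4 covers only tall images and leaves the constant factor open.

## 8 Conclusion

Capped recomputation is hard on general graphs. On the connected pixel graph of a two-dimensional convolutional network, its optimal peak is given up to a constant by linear programs whose size does not depend on the image. Their solutions say which front to use, which pixels to keep and which to recompute. Their duals rule out any improvement that grows with the image.

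## Appendix overview

Appendices A and B prove Theorem 1. Appendix C proves Proposition 2 and Corollary 3, Appendix D proves Theorem 4, and Appendix E gives two extensions. Distances between cells are in the maximum norm, and $r\ge1$ is an integer bounding the norm of every displacement.

## A Band schedules

This appendix uses neither (A1) nor (A2).

### A.1 The bands

After transposing and reflecting the image, we may assume that $M=\tau_{e_2}W$. Take a rational optimum with $\nu=(\sigma,1)$, and let $q$ be the denominator of $\sigma$ in lowest terms. With $\sigma$ fixed, (1) and (2) are difference constraints with constants in $\frac1q\mathbb Z$. By total unimodularity, optimal offsets can be chosen in $\frac1q\mathbb Z$. All of this takes polynomial time.

For a pixel $\pi=(v,p)$ write $\alpha(\pi)=\alpha_v+\nu\cdot p$, and define $\beta(\pi)$ and $\gamma(\pi)$ likewise. If $\pi$ is an operand of $\pi'$, then (2) says
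$$\alpha(\pi)\le\alpha(\pi'),\qquad \beta(\pi')\le\gamma(\pi).\tag{4}$$
Fix an integer $h\ge\max\{1,\max_v(\beta_v-\alpha_v)\}$. For $j\in\mathbb Z$, define two sets of pixels of $G_{W,H}$:
$$K_j=\{\pi:\beta(\pi)\le jh<\gamma(\pi)\},\qquad X_j=\{\pi:\alpha(\pi)\le jh,\ \beta(\pi)>(j-1)h\}.$$
Stage $j$ starts with $K_{j-1}$ resident, computes $X_j$, and ends with $K_j$ resident. Both sets are empty when $|j|$ is large, and $X_j\cap K_{j-1}=\emptyset$.

A pixel lies in $X_j$ exactly when $jh\in[\alpha(\pi),\beta(\pi)+h)$. It is therefore computed twice if $[\alpha(\pi),\beta(\pi))$ contains a multiple of $h$, and once otherwise. By (1), all caps are respected.

Every pixel with
$$\alpha(\pi)\le jh\quad\text{and}\quad\gamma(\pi)>(j-1)h\tag{5}$$
lies in $X_j$ or in $K_{j-1}$, according to whether $\beta(\pi)>(j-1)h$. This includes all of $K_j$ and, by (4), all operands of pixels in $X_j$.

### A.2 Sweeping a band

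Number the layers $i(v)=1,\dots,|U|$ in topological order. Give the pixel $(v,(x,y))$ the key $x+(r+1)i(v)$. Along each edge the key increases by at least one and at most $\Delta=r+(r+1)|U|$.

Stage $j$ runs in rounds, indexed by increasing integers $\kappa$. Round $\kappa$ computes the pixels of $X_j$ with key $\kappa$. It then deletes all resident pixels outside $K_j$ with key at most $\kappa-\Delta$.

An operand needed in round $\kappa$ was either resident at the start of the stage or computed in an earlier round. Its key is at least $\kappa-\Delta$, so it has not been deleted. The stage is therefore valid, and it ends with exactly $K_j$ resident.

### A.3 Memory and work

Consider the resident pixels of layer $v$ during round $\kappa$. Those with key below $\kappa-\Delta$ belong to $K_j$, and those with key above $\kappa$ belong to $K_{j-1}$. The rest occupy $\Delta+1$ columns and satisfy (5), so there are $O(h)$ of them.

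On any $q$ consecutive columns of $\mathbb Z^2$, the map $p\mapsto\nu\cdot p$ is a bijection onto $\frac1q\mathbb Z$. Each of $K_{j-1}$ and $K_j$ thus has at most $q(\gamma_v-\beta_v)$ pixels of layer $v$ in those columns. Hence layer $v$ never has more than
$$(W+2q)(\gamma_v-\beta_v)+O(h)$$
resident pixels. Reserve that many slots of size $w_v$ for the layer. The resulting arena has size at most $M+C_0h$, for a constant $C_0\ge1$. The smallest admissible $h$ gives Theorem 1(b).

Within one column of one layer, the condition for being computed twice has period $h$ and holds for at most $\lceil\beta_v-\alpha_v\rceil$ residues. For $h\le H$, the extra work is therefore $O(WH/h)$. Taking $h=\lfloor m/C_0\rfloor$ gives Theorem 1(c). ∎

## B The lower bound

### B.1 Events and locality

The *lifted* event graph has a node $(t,p)$ for every node $t$ of the event graph and every cell $p$. An arc $t\to t'$ with displacement $d$ lifts to the arcs $(t,p)\to(t',p+d)$. We call the three nodes belonging to a pixel $\pi$ its *events*, and write them $\alpha_\pi,\beta_\pi,\gamma_\pi$.

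**Lemma 5.** *The lifted event graph is strongly connected, and every $\tau_n$ is positive.*

*Proof.* We first show, by induction along the layers, that the events of a pixel $\pi$ are mutually reachable. The arcs $\beta_\pi\to\gamma_\pi\to\beta_\pi\to\alpha_\pi$ always exist. For an input pixel, (A1) supplies $\alpha_\pi\to\beta_\pi$. Any other pixel has an operand $\pi_0$, and induction gives a path
$$\alpha_\pi\to\alpha_{\pi_0}\rightsquigarrow\gamma_{\pi_0}\to\beta_\pi.$$
The first and last arcs of this path also show that each edge of $G_\infty$ can be crossed in both directions. Strong connectivity now follows from (A2).

A path from $(t,0)$ to $(t,n)$ projects to a closed walk with displacement $n$. A small positive multiple of this walk is a circulation, so $\tau_n>0$ by (3). ∎

By Lemma 5 and periodicity, there is an integer $\rho\ge r$ with the following property. Any two events within distance $r$ of a cell $p$ are joined, in both directions, by paths that stay within distance $\rho$ of $p$. Put $\lambda=2\rho+1$.

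Fix a schedule. The *core* is the image with a margin of $\rho+r|U|$ cells removed on each side. Let its dimensions be $W'\times H'$. Every pixel within distance $\rho$ of the core has a path inside the image to an output pixel, so it is computed at least once.

For every computed pixel, identify its three events with its first computation, last computation and last deletion. If the tail of an order arc has happened, then so has its head. For (1) this is immediate. For (2), an operand is first computed before its consumer is, and it is resident at the consumer's last computation.

At a given time, call a pixel *held* if its event $\beta$ has happened and its event $\gamma$ has not. Held pixels are resident. Let $\mu(\Omega)$ be the total size of the held pixels in a set $\Omega$ of cells. Since sizes are positive integers, $\mu(\Omega)$ also bounds their number.

A core cell is *busy* if some held pixel lies within distance $\rho$ of it. If $p$ is not busy, no arc within distance $\rho$ of $p$ leads from an event that has happened to one that has not. By the choice of $\rho$, exactly one of the following holds:

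- all events within distance $r$ of $p$ have happened, and we call $p$ *done*;
- none of them has happened, and we call $p$ *fresh*.

A done cell is never adjacent to a fresh cell. All core cells are fresh at the start and done at the end. One step changes the status of at most $\lambda$ cells in any row or column.

### B.2 The flux inequality

**Lemma 6.** *Let $f$ be a circulation with drift $z$, and let $\Lambda\ge\sum_af_a\|d_a\|_\infty$. At every time there are functions $A,B$ on the core, bounded in absolute value by $\Lambda$, such that $(A,B)=z$ on done cells, $(A,B)=0$ on fresh cells, and*
$$\mu(\{p\})\ge A(p)-A(p+e_1)+B(p)-B(p+e_2)\tag{6}$$
*whenever $p$, $p+e_1$ and $p+e_2$ lie in the core.*

*Proof.* Let $s(t,p)\in\{0,1\}$ indicate that the event $(t,p)$ has happened. Write $a^-$ and $a^+$ for the tail and head of arc $a$. Then
$$\mu(\{p\})\ge\sum_af_a\bigl[s(a^-,p)-s(a^+,p+d_a)\bigr]=\sum_af_a\bigl[s(a^+,p)-s(a^+,p+d_a)\bigr].$$
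For the inequality, an order arc contributes at most zero. The storage arc of $v$ contributes at most $w_v$, and contributes only if $(v,p)$ is held. The equality is flow conservation.

For $k\le0$, let $\sum_{i=0}^{k-1}$ mean $-\sum_{i=k}^{-1}$. Define
$$A(p)=\sum_af_a\sum_{i=0}^{d_{a,1}-1}s(a^+,p+ie_1),\qquad B(p)=\sum_af_a\sum_{i=0}^{d_{a,2}-1}s(a^+,p+d_{a,1}e_1+ie_2).$$
The right side of (6) telescopes to the last sum in the first display. Both functions involve only events within distance $r$ of $p$, so the remaining claims follow from their definitions. ∎

### B.3 Proof of Theorem 1(a)

**Constants.** Put $\tau=\tau_{\mathrm v}>0$. By (3) and scaling, there are circulations with drifts $\tau e_2$ and $-\tau e_2$. Choose $\Lambda$ for both. Let $g=8\tau\lambda^2$, and choose a multiple $D$ of three and an integer $L$ with
$$D\ge12\rho,\qquad \tau D/3\ge2\Lambda g,\qquad \lfloor D/(3\lambda)\rfloor\ge\Lambda g,\qquad L\ge\lambda(4\tau D+1).\tag{7}$$
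Choose the corresponding constants for $\tau_{\mathrm h}$ as well, and use the larger $L$ in both cases. If $W'\le L$ or $H'\le L$, then $M=O(1)$ and there is nothing to prove.

**The critical time.** Stop at the first time when some row or column of the core has at most $L$ cells that are not done. By symmetry, suppose that it is the row $y_0$. Every column still has more than $L-\lambda$ cells that are not done. We show that the held pixels have total size at least $\tau W-O(1)\ge M-O(1)$.

**Blocks and windows.** Divide the columns of the core into $\lfloor W'/D\rfloor$ consecutive *blocks* of width $D$, ignoring the remainder. Each block extends over the full height of the image. A block is

- *heavy* if its held pixels have total size at least $2\tau D$;
- *defective* if it contains a cell of row $y_0$ that is not done;
- *good* if it is neither heavy nor defective.

At most $L$ blocks are defective.

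The *inner* columns of a block are all but its first $\rho$ and last $\rho$. A busy cell in an inner column is caused by a held pixel of the same block. A good block therefore has fewer than $2\tau D\lambda^2$ busy cells in its inner columns. Each third of the block contains at least $D/3-\rho\ge D/4$ inner columns. Hence each third of a good block contains an inner column with at most $g$ busy cells. Call such a column *quiet*.

A *window* is a pair of consecutive good blocks. Its *span* runs from the first inner column of its left block to the last inner column of its right block. Fewer than $4\tau D\lambda$ rows contain a busy cell of the span. Every column has more than $L-\lambda\ge4\tau D\lambda$ cells that are not done. Some row of the span therefore has no busy cell and at least one fresh cell, so it is entirely fresh.

Choose one such row for each window. It is not row $y_0$. Call the window *upper* or *lower* according to whether the chosen row is above or below $y_0$.

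**Lemma 7.** *Suppose that the consecutive blocks $b_0,\dots,b_J$, with $J\ge1$, form $J$ upper windows. Then their held pixels above row $y_0$ have total size at least $\tau JD$. The same holds for lower windows and the pixels below row $y_0$.*

*Proof.* Let $y_i>y_0$ be the row chosen for the window $(b_{i-1},b_i)$. We select an inner column $x_i$ in each block $b_i$.

- Let $x_0$ be a quiet column in the left third of $b_0$, and $x_J$ a quiet column in the right third of $b_J$. Then $x_J-x_0\ge JD+D/3$.
- For $0<i<J$, let $x_i$ be an inner column with no busy cell between rows $y_i$ and $y_{i+1}$, if one exists.
- Otherwise call $i$ a *break*, and let $x_i$ be a quiet column in the middle third of $b_i$.

Apply Lemma 6 with drift $\tau e_2$, and sum (6) over
$$\Omega=\bigcup_{i=1}^J[x_{i-1},x_i)\times[y_0,y_i).$$
In each column of the $i$-th rectangle, the terms in $B$ sum to $B(x,y_0)-B(x,y_i)=\tau$.

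The terms in $A$ cancel, except on the columns $x_0$ and $x_J$ and on the part of each other column $x_i$ between rows $y_i$ and $y_{i+1}$. Since the drift is vertical, $A$ vanishes on both done and fresh cells. Only busy cells contribute, and so
$$\mu(\Omega)\ge\tau(JD+D/3)-2\Lambda g-\Lambda g\cdot\#\{\text{breaks}\}\ge\tau JD-\Lambda g\cdot\#\{\text{breaks}\}.\tag{8}$$

It remains to pay for the breaks. At a break $i$ we have $y_i\ne y_{i+1}$. Suppose that $y_i<y_{i+1}$. In the left third of $b_i$, the region $\Omega$ lies below row $y_i$. That third contains $\lfloor D/(3\lambda)\rfloor$ disjoint groups of $\lambda$ consecutive columns.

The central column $x$ of each group is inner. Since $i$ is a break, it has a busy cell above row $y_i$. A held pixel causing this lies in the group, at height greater than $y_i-\rho$. The cell $(x,y_i)$ is fresh, so that height in fact exceeds $y_i+\rho$. The pixel is therefore outside $\Omega$.

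By (7), the block $b_i$ holds at least $\Lambda g$ bytes above $y_0$ and outside $\Omega$. If $y_i>y_{i+1}$, the right third gives the same conclusion. Different breaks use different blocks, so these bytes cover the entire loss in (8). Row $y_0$ itself holds nothing in a good block.

For lower windows, use drift $-\tau e_2$ and the rectangles $[x_{i-1},x_i)\times[y_i,y_0)$. Each column contributes $B(x,y_i)-B(x,y_0)=\tau$, and the rest of the argument is the mirror image. ∎

**Adding up.** Apply Lemma 7 to every maximal run of consecutive upper windows and every maximal run of consecutive lower windows. Distinct runs of the same kind use disjoint blocks. Runs of different kinds count pixels on opposite sides of row $y_0$. Thus the good blocks hold at least $\tau D$ bytes per window.

There are $\lfloor W'/D\rfloor-1$ pairs of consecutive blocks. A heavy block prevents at most two of them from being windows, and itself holds at least $2\tau D$ bytes. Defective blocks prevent at most $2L$ pairs. The held pixels therefore have total size at least
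$$\tau D\bigl(\lfloor W'/D\rfloor-1-2L\bigr)\ge\tau W'-\tau D(2L+2)=\tau W-O(1).\qquad∎$$

## C Trap bounds and chains

### C.1 Proof of Proposition 2

We recall the definitions from [1]. An *ideal* is a set $X$ of vertices closed under taking operands. Let $\operatorname{live}(X)$ be the total size of its members that have a consumer outside $X$. Let $V$ be the vertex set, $\operatorname{Anc}(\pi)$ the strict ancestors of $\pi$, and $\operatorname{Desc}(\pi)$ its descendants including itself. With $X$ ranging over ideals,
$$\mathcal F=\max_R\min_\pi\Bigl(w_\pi+\min_{\operatorname{Anc}(\pi)\subseteq X\subseteq R}\operatorname{live}(X)\Bigr),$$
$$\mathcal R=\max_T\min_\pi\Bigl(w_\pi+\min_{T\setminus\{\pi\}\subseteq X\subseteq V\setminus\operatorname{Desc}(\pi)}\operatorname{live}(X)\Bigr).$$
In the first line, $R$ is a proper ideal and $\pi\notin R$ has all its operands in $R$. In the second, $T$ is a nonempty ideal and $\pi$ is maximal in $T$.

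The choice $X=\operatorname{Anc}(\pi)$ is always admissible in the first line, and $X=V\setminus\operatorname{Desc}(\pi)$ in the second. In both cases every live pixel is within distance $r|U|$ of $\pi$. Both bounds are therefore $O(1)$. The optimum is $\Theta(N)$ by Theorem 1 and Lemma 5. The band schedules compute every vertex, as the one-shot model of [1] requires.

For a $3\times3$ convolution, these choices leave at most nine live pixels when $\pi$ is an output, and at most $24$ when it is an input. Corollary 3 gives the optimum. ∎

### C.2 Proof of Corollary 3

By symmetry the four coefficients agree, and we may take $\nu=e_2$. Constraints (2) become
$$\alpha_i\ge\alpha_{i-1}+r_i,\qquad \gamma_{i-1}\ge\beta_i+r_i.$$
Put $S_i=r_1+\dots+r_i$ and $b_i=\beta_i+S_i$. With the best choice of $\gamma$, the objective is $\sum_{j<T}w_j(b_{j+1}-b_j)^+$.

Let $j=j(i)$. Since $\beta_j=\alpha_j$ and $\beta_i\ge\alpha_i$, we have $b_i-b_j\ge2(S_i-S_j)$. Between indices $j$ and $i$, the sequence $b$ must therefore cross upward every point of
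$$\bigl(b_j+2(S_{i-1}-S_j),\ b_j+2(S_i-S_j)\bigr].$$
This costs at least $2r_i\min_{j\le l<i}w_l$. Indices $i$ with the same $j(i)$ use disjoint intervals, and those with different $j(i)$ use disjoint steps. The costs therefore add.

For equality, let $l(i)\in[j(i),i-1]$ attain the minimum. Set $\alpha_l=S_l$ and $b_l=\sum_{i:\,l(i)<l}2r_i$. Then $b_l\ge2S_l$, with equality whenever $k_l=1$. So (1) holds, and the objective has the stated value. Theorem 1 completes the proof. ∎

## D Necessary recomputation

Write $\tau=\tau_{\mathrm v}$ and $\tau'=\tau'_{\mathrm v}$. For a fixed schedule, let $Z(\Omega)$ be the number of pixels in $\Omega$ that it computes more than once.

### D.1 Rectangles

**Lemma 8.** *There is a constant $C_1$ with the following property. Suppose that, at some time, $\Omega$ is a rectangle in the core with $b$ columns, one of whose two extreme rows is done and the other fresh. Then*
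$$\mu(\Omega)\ge\tau b-C_1,\qquad \mu(\Omega)\ge\tau'b-C_1(1+Z(\Omega)).$$

*Proof.* For the second inequality, take a circulation of the network with all caps one. Choose its drift to be vertical, of length $\tau'$, and directed from the done row to the fresh row. Its additional arcs $\alpha_v\to\beta_v$ can lead from a past event to a future event only at a pixel that is computed more than once. The proof of Lemma 6 therefore gives (6) with $\mu(\{p\})+O(Z(\{p\}))$ on the left.

Split the columns of $\Omega$ into groups of $\lambda$, ignoring the remainder. Call a group *light* if its part of $\Omega$ holds less than $\tau'\lambda$ bytes. A busy cell of $\Omega$ in the central column of a group is caused by a held pixel of that group. This pixel lies in $\Omega$, because the two ends of the column are not busy. The central column of a light group thus has at most $\tau'\lambda^2$ busy cells in $\Omega$.

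If no group is light, the claim is immediate. Otherwise sum the modified inequality (6) between the two extreme rows and between the central columns of the first and last light groups. This gives $\tau'$ bytes per column, with a total loss of $O(1+Z(\Omega))$. The groups outside this range hold at least $\tau'$ bytes per column. Fewer than $2\lambda$ columns are unaccounted for.

The first inequality is proved in the same way, with a circulation for the given caps. ∎

### D.2 Proof of Theorem 4

Take $C$ large. Since $\tau_{\mathrm h}>0$ and $H\ge CW$, we have $M=\tau W$. The upper bound is Theorem 1(c). For the lower bound, fix a schedule with peak at most $\tau W+m$, and put
$$b=\Bigl\lceil\max\Bigl\{2,\frac3{\tau'-\tau}\Bigr\}\,m\Bigr\rceil,\qquad C_2=\lceil\lambda(\tau+1)\rceil.$$
Cover at least half of the core by disjoint *boxes* of $b$ columns and $8C_2b$ rows, all inside the core.

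Call a cell *finished* once all events of its own pixels have happened. Done cells are finished and fresh cells are not. Finished cells stay finished, and each step finishes at most one cell. For a box $Q$, let $t_Q$ be the first time at which exactly half of its cells are finished.

Call $Q$ *central* if the finished fraction of the core at time $t_Q$ lies in $[\frac1{16},\frac{15}{16}]$. The boxes for which it is smaller cover at most $\frac18$ of the core, since at the latest of their times each is at least half finished. Likewise, those for which it is larger cover at most $\frac18$. Central boxes thus cover at least a quarter of the core, and there are $\Omega(WH/m^2)$ of them.

Fix a central box $Q$ and consider time $t_Q$. At most $(\tau+1)W$ pixels are held, so at most $C_2W<H'/16$ rows contain a busy cell. Every other row of the core is entirely done or entirely fresh. Both kinds occur, because $Q$ is central.

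Apply the first inequality of Lemma 8 between a done row and a fresh row, once to the left of $Q$ and once to its right. These columns hold at least $\tau(W'-b)-2C_1$ bytes. The columns of $Q$ therefore hold at most
$$\tau b+m+O(1)\le(\tau+1)b\tag{9}$$
bytes.

Let $Q^\circ$ be $Q$ without its first $\rho$ and last $\rho$ columns. For large $C$, this removes at most one eighth of $Q$. By (9), at most $C_2b$ rows of $Q^\circ$ contain a busy cell, which is one eighth of its rows. Exactly half of $Q$ is finished, so $Q^\circ$ has both a done row and a fresh row.

The second inequality of Lemma 8, together with (9), gives
$$\tau'(b-2\rho)-C_1(1+Z(Q))\le\tau b+m+O(1).$$
Since $(\tau'-\tau)b\ge3m$ and $m\ge C$, it follows that $Z(Q)\ge m/C_1$. Summing over the central boxes gives $\Omega(WH/m)$ recomputed pixels, each of price at least $\min_vc_v>0$. ∎

## E Two extensions

### E.1 Inputs that may be read again

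Call a layer *anchored* if it has cap one or descends from a layer with cap one.

**Proposition 9.** *Theorem 1 remains true if (A1) and (A2) are replaced by the assumption that the infinite pixel graph of the anchored layers is connected or empty.*

*Proof.* Appendix A applies unchanged, so only part (a) needs proof.

Any solution of the lifetime program for the anchored layers extends to the whole network at no cost. Process the other layers in reverse topological order. Give each a sufficiently small $\alpha_v$ and a sufficiently large $\beta_v=\gamma_v$. This is feasible because these layers have caps above one and no anchored operands. Hence $M$ is at most the corresponding value for the anchored network, and $M=0$ if that network is empty.

Otherwise the anchored network satisfies (A1) and (A2), and its output layers are output layers of the whole network. Every schedule restricts to a schedule for it, to which Theorem 1(a) applies. ∎

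### E.2 Partial sums

Declare any set of non-input layers with cap one to be *accumulating*. A pixel of such a layer is first *opened*, which makes it resident. Its operands are then added one per step, in any order. Each addition requires only that operand and the open pixel to be resident. The pixel counts as computed, and may be used as an operand, after its last addition.

For an accumulating layer $v$, replace (1) by $\beta_v\le\alpha_v\le\gamma_v$. For each dependency $e=(u,v,d)$ into it, introduce an offset $\eta_e$ and replace (2) by
$$\beta_v\le\eta_e\le\alpha_v,\qquad \alpha_u\le\eta_e+\nu\cdot d\le\gamma_u.$$

**Proposition 10.** *Under (A1) and (A2), Theorem 1 holds with accumulating layers when $M$ is defined by this modified program.*

*Proof.* The new inequalities are difference constraints of the same form as before, and they define order arcs in the same way.

*Lower bound.* For an accumulating pixel, let $\beta$ be its opening, $\eta_e$ its addition along $e$, $\alpha$ its last addition and $\gamma$ its deletion. Place all these events in its cell. The order arcs are respected, held pixels are resident, and each step changes events in only one cell.

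The events of an accumulating pixel lie on the cycles $\beta\to\gamma\to\alpha\to\eta_e\to\beta$. Each $\eta_e$ has an arc to the operand's event $\alpha$ and an arc from the operand's event $\gamma$. Thus Lemma 5 still holds, and the rest of Appendix B uses only these properties.

*Upper bound.* In stage $j$, when the round of an accumulating pixel $\pi$ is reached, open it if $\beta(\pi)\in((j-1)h,jh]$. Then perform those of its additions whose nominal times lie in this interval.

If there is such an addition, then $\beta(\pi)\le jh$ and $\gamma(\pi)>(j-1)h$. So $\pi$ has just been opened or belongs to $K_{j-1}$. The operand of the addition satisfies (5). An accumulating pixel that satisfies (5) is resident and complete by its own round, because all its additions have nominal time at most $\alpha(\pi)\le jh$. All operands are therefore available as in Appendix A.2.

An open pixel outside $K_j$ has $\gamma(\pi)\le jh$, so it is complete before it is deleted. The counts of memory and work in Appendix A.3 are unchanged. ∎
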